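\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\vari}{\mathrm{variance}}
\newcommand{\gt}{\gamma_{>M}}
\newcommand{\Hn}{\|f_{\le M}\|_{\mathcal H}^2}
\newcommand{\Ln}{\|f\|_{L^2_\rho}^2}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of Two-Sided Test Error Bounds\\ for Finite-Rank Kernel Ridge Regression}
\author{Claude}
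\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Lucchi, Dokmani\'c, Kratsios and Belius stated high-probability upper and lower bounds on the bias and variance of finite-rank kernel ridge regression (KRR), valid for every ridge. We derive these bounds from the normal equation and the scalar Chernoff bound. The proof is self-contained and uses no kernel matrix, series expansion or random matrix theorem. The original statement is false as printed and needs two corrections: a constant in front of $\sqrt{\log N/N}$, and a minimum over the spectrum in the lower bound on the bias. We show that both are necessary. With them, every inequality of the theorem holds under its original assumption and with its original probability, and several residual terms disappear.
\end{abstract}

\section{Introduction}

KRR with a kernel of rank $M$ is a linear regression problem in $M$ unknowns. When the sample size $N$ is much larger than $M$, its test error should be predictable from above and from below, however small the ridge $\lambda$ is. The main theorem of Cheng et al.\ \cite[Section 4]{cheng} makes this quantitative. Its proof converts the $N\times N$ kernel resolvent into an $M\times M$ inverse and expands that inverse in a Neumann series. It then carries the truncation error through the bias and the variance.

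The expansion can be avoided. The error vector solves a linear system, and each bound can be read off that system in a few lines.

\paragraph{Contribution}
\begin{enumerate}
\item[(i)] \textbf{A short proof:} We prove all the bounds by direct estimates, leaving no remainders to track. Table~\ref{tab:comparison} compares the two proofs.
\item[(ii)] \textbf{A corrected statement:} The printed theorem has counterexamples, so it cannot be proved verbatim. We make two corrections and show that neither can be omitted.
\item[(iii)] \textbf{Uniformity in the ridge:} One event and one pair of constants serve all $\lambda>0$. The constant $C_1$ produced in \cite[Appendix C.4]{cheng} grows with $\lambda$.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{The steps of the two proofs.}\label{tab:comparison}
\smallskip
\begin{tabular}{lll}
\toprule
Step & \cite{cheng} & This paper\\
\midrule
Exact formulas & representer theorem, three resolvent identities & normal equation\\
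Bias & Neumann series and remainder bounds & two one-step estimates\\
Variance & Neumann series and remainder bounds & two norm bounds\\
Concentration & sub-Gaussian covariance theorem & scalar Chernoff bounds\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization of Paper}
Section~\ref{sec:applications} recalls where the model arises, and Section~\ref{sec:preliminary} defines it. Section~\ref{sec:main} states the bounds and deduces those of \cite{cheng}. Section~\ref{sec:discussion} explains the corrections and credits earlier work. Appendix~\ref{app:glossary} lists the symbols, Appendix~\ref{app:proofs} contains the whole proof, and Appendix~\ref{app:examples} contains the counterexamples.

\section{Applications}\label{sec:applications}

The model covers any linear read-out trained with a ridge penalty on finitely many fixed features. The examples emphasized in \cite{cheng} are the last layer of a pre-trained network and random feature models. Since our bounds hold for all $\lambda$ at once, they also apply when the ridge is computed from the training inputs.

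\section{Preliminary}\label{sec:preliminary}

\subsection{The Data}
We observe $y_i=f(x_i)+\eta_i$ for $i=1,\dots,N$, where $f\in L^2_\rho$ and the $x_i$ are i.i.d.\ with law $\rho$. The noise variables $\eta_i$ are i.i.d.\ and independent of the inputs, with mean $0$ and variance $\sigma^2$. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix.

\subsection{The Finite-Rank Kernel Ridge Regressor}
Let $K(x,x')=\sum_{k=1}^M\lambda_k\psi_k(x)\psi_k(x')$, where $\lambda_1\ge\dots\ge\lambda_M>0$ and the $\psi_k$ are orthonormal in $L^2_\rho$. Write $\psi=(\psi_1,\dots,\psi_M)^\top$. The associated Hilbert space $\mathcal H$ consists of the functions $\theta^\top\psi$, with $\|\theta^\top\psi\|_{\mathcal H}^2=\sum_k\theta_k^2/\lambda_k$. For $\lambda>0$, the regressor $\hat f$ minimizes
\[
\frac1N\sum_{i=1}^N\big(g(x_i)-y_i\big)^2+\lambda\|g\|_{\mathcal H}^2
\qquad\text{over } g\in\mathcal H .
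\]

\subsection{The Target Function}
Write $f=f_{\le M}+\gt\psi_{>M}$, where $f_{\le M}=\gamma^\top\psi$ and $\psi_{>M}$ is a unit vector of $L^2_\rho$ orthogonal to $\mathcal H$. Thus $\Ln=\|\gamma\|^2+\gt^2$. In the consistent case $\gt=0$ we set $\psi_{>M}=0$.

\subsection{Test Error}
The test error is $\E_\eta\|\hat f-f\|_{L^2_\rho}^2$, a function of the inputs. The \emph{bias} is its value for noiseless labels, and the \emph{variance} is the test error minus the bias.

\section{Main Result}\label{sec:main}

Our only assumption is that of \cite{cheng}. Other conventions for the sub-Gaussian norm change $G$ by an absolute factor.

\begin{assumption}[Sub-Gaussian Eigenfunctions]\label{ass}
There is $G>0$ such that $\E_{x\sim\rho}\exp(\psi_k(x)^2/G^2)\le2$ for every $k\in\{1,\dots,M\}\cup\{>M\}$.
\end{assumption}

Define
\[
r=\sqrt{\frac{\log N}{N}},\qquad
\mu=\min_{1\le k\le M}\frac{\lambda^2\lambda_k}{(\lambda_k+\lambda)^2},\qquad
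V=\max_{\|a\|=1}\max\Big\{\Var\big[(a^\top\psi)^2\big],\ \Var\big[(a^\top\psi)\psi_{>M}\big]\Big\}.
\]

\begin{theorem}[Two-Sided Bounds on Bias and Variance]\label{thm:main}
Under Assumption~\ref{ass}, fix $\kappa>\sqrt{2V}$ and put $\eps=\kappa r$. There is $N_0$, depending only on $\kappa$ and the law of $(\psi,\psi_{>M})$, with the following property. For $N\ge N_0$ we have $\eps\le\frac12$, and with probability at least $1-2/N$ these bounds hold simultaneously for all $\lambda>0$.
\begin{enumerate}
\item[(i)] \textbf{Bias, from above:}
\[ \bias\le\gt^2+\lambda\Hn+\gt^2\,\eps^2(1+6\eps). \]
\item[(ii)] \textbf{Bias, from below:}
\[ \bias\ge\gt^2+\max\Big\{0,\ (1-2\eps)\,\mu\Hn-\frac{\eps}{4}\Ln\Big\}. \]
\item[(iii)] \textbf{Variance, from above:}
\[ \vari\le\sigma^2\frac MN\,(1+\eps+2\eps^2). \]
\item[(iv)] \textbf{Variance, from below:}
\[ \vari\ge\frac{\lambda_M^2}{(\lambda_M+\lambda)^2}\,\sigma^2\frac MN\,(1-\eps). \]
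\end{enumerate}
\end{theorem}

The normal equation gives the bias and variance exactly (Appendix~\ref{app:formula}). The four bounds then hold on every sample whose empirical second moments are accurate to within $\eps$ (Appendix~\ref{app:estimates}). Chernoff's bound shows that this event is likely (Appendix~\ref{app:concentration}).

\begin{remark}[Explicit Sample Size]\label{rem:explicit}
If one takes $\kappa=4MG^2$ instead, the conclusion holds for every $N>M$ with $N/\log N\ge64M^2G^4$. This is also proved in Appendix~\ref{app:concentration}. The threshold in \cite{cheng} is exponential in $M$.
\end{remark}

Adding the bounds gives two-sided estimates of the test error. The theorem also contains each inequality in the main theorem of \cite{cheng}.

\begin{corollary}[The Theorem of Cheng et al., Corrected]\label{cor:source}
On the event of Theorem~\ref{thm:main}, with $C_1=4\gt^2$ and $C_2=2$,
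\begin{align}
\bias&\le\gt^2+\lambda\Hn+\Big(\tfrac14\Ln+2\lambda\Hn\Big)\eps+C_1\eps^2,\label{a}\\
\bias&\ge\gt^2+\mu\Hn-\Big(\tfrac14\Ln+\frac{2\lambda^2}{\lambda_1+\lambda}\Hn\Big)\eps-C_1\eps^2,\label{b}\\
\vari&\le\sigma^2\frac MN\,(1+\eps+C_2\eps^2),\label{c}\\
\vari&\ge\frac{\lambda_M^2}{(\lambda_M+\lambda)^2}\,\sigma^2\frac MN\,(1-\eps)-C_2\sigma^2\frac MN\,\eps^2,\label{d}\\
\Big|\lim_{\lambda\to0}\bias-\gt^2\Big|&\le\gt^2\,(\eps^2+6\eps^3),\label{e}\\
\bias&\le\lambda\|f\|_{\mathcal H}^2(1+2\eps)+C_1\eps^2\qquad\text{if }\gt=0.\label{f}
\end{align}
\end{corollary}

\begin{proof}
Part (i) gives \eqref{a} and \eqref{f}, since $1+6\eps\le4$. Part (ii) gives \eqref{b}, since $\mu\le\lambda^2\lambda_1/(\lambda_1+\lambda)^2\le\lambda^2/(\lambda_1+\lambda)$. Parts (iii) and (iv) give \eqref{c} and \eqref{d}. Letting $\lambda\to0$ in (i) and (ii) gives \eqref{e}; the limit exists by Proposition~\ref{prop:deterministic}.
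\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Elaboration on Main Result}

The theorem printed in \cite{cheng} asserts \eqref{a}--\eqref{f} with $\kappa=1$ and with $\lambda^2\lambda_M/(\lambda_M+\lambda)^2$ in place of $\mu$, for some $C_1,C_2$ independent of $N$ and $\lambda$. These are the only two differences.

\paragraph{The coefficient $\mu$}
The difference $\lambda_k/(\lambda_k+\lambda)^2-\lambda_M/(\lambda_M+\lambda)^2$ has the sign of $(\lambda_k-\lambda_M)(\lambda^2-\lambda_k\lambda_M)$. So $\mu$ equals the printed coefficient exactly when $\lambda_1=\lambda_M$ or $\lambda^2\ge\lambda_1\lambda_M$. Otherwise the printed lower bound can fail with probability tending to one (Example~\ref{ex:mu}).

\paragraph{The constant $\kappa$}
In \cite[Appendix C.3]{cheng}, the tail bound $2e^{-t^2/3}$ is used at $t=\frac12\sqrt{\log N}$. This gives $2N^{-1/12}$, where $2/N$ is needed. The defect is in the statement as well as the proof. The factor $2$ in our condition $\kappa^2>2V$ cannot be lowered (Example~\ref{ex:ridgeless}), and no absolute value of $\kappa$ suffices for any of \eqref{b}--\eqref{d} (Example~\ref{ex:kappa}).

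The value $\kappa=1$ is admissible when $V<\frac12$. If all unit linear combinations of $(\psi,\psi_{>M})$ satisfy the bound in Assumption~\ref{ass}, their fourth moments are at most $2G^4$. In that case any $\kappa>2G^2$ is admissible, whatever the rank.

\paragraph{What holds as printed}
The upper bounds \eqref{a} and \eqref{f} and the lower half of \eqref{e} need no correction. Parts (i) and (ii) give them with $r$ in place of $\eps$ and $C_1=4\kappa^2\gt^2$. One may also keep $\kappa=1$ throughout Corollary~\ref{cor:source} and correct the probability instead. By Lemma~\ref{lem:concentration}, it is then at least $1-N^{-c}$ for large $N$, for any $c>0$ with $2cV<1$.

\subsection{Comparison with Prior Works}

\paragraph{The original proof}
From \cite{cheng} we take the $L^2_\rho$ basis and the reduction to the two random quantities $\Delta$ and $E$. The formulas \eqref{eq:formulas} are also there, obtained through the kernel matrix, as is the bound on the cross term in our proof of (ii). What we replace is the derivation of those formulas, the entire approximation step, and the concentration argument.

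\paragraph{Random design ridge regression}
Starting from the normal equation is standard. Hsu, Kakade and Zhang \cite{hsu} do so to prove high-probability upper bounds for every ridge, using matrix concentration. Mourtada and Rosasco \cite{mourtada} give the shortest related analysis that we know. It bounds the expected error from above in the consistent case with bounded features, and its factor $1+R^2/(\lambda N)$, where $R$ bounds the features, diverges as $\lambda\to0$. Our step $BSB\preceq B$ appears in their Lemma~1. Pairing the normal equation with the error vector is a familiar device, used for example in \cite{tsigler,barzilai}.

\paragraph{Later work on KRR}
Learning curves are studied in \cite{cheng24} and deterministic equivalents in \cite{misiakiewicz}. These works treat far more general regimes, under other assumptions and by longer arguments. We know of no earlier simplification or correction of the theorem of \cite{cheng}.

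\paragraph{Concentration}
Lemma~\ref{lem:concentration} is a classical kind of moderate deviation bound; see \cite{cramer} for scalars and \cite{deo} for Banach spaces. Its proof is a qualitative form of the usual covering argument \cite{vershynin}. We include it for completeness and claim no novelty for it.

\subsection{Future Research Direction}
We give an explicit sample size only for $\kappa=4MG^2$. It would be useful to know the smallest $N_0$ when $\kappa$ is close to $\sqrt{2V}$.

\begin{thebibliography}{99}
\bibitem{cheng} T.~S. Cheng, A.~Lucchi, I.~Dokmani\'c, A.~Kratsios and D.~Belius. A theoretical analysis of the test error of finite-rank kernel ridge regression. \emph{NeurIPS}, 2023. arXiv:2310.00987. Our references are to the arXiv text.
\bibitem{hsu} D.~Hsu, S.~M. Kakade and T.~Zhang. Random design analysis of ridge regression. \emph{Found. Comput. Math.} 14(3):569--600, 2014.
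\bibitem{mourtada} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
\bibitem{tsigler} A.~Tsigler and P.~L. Bartlett. Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{barzilai} D.~Barzilai and O.~Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
\bibitem{cheng24} T.~S. Cheng, A.~Lucchi, A.~Kratsios and D.~Belius. A comprehensive analysis on the learning curve in kernel ridge regression. \emph{NeurIPS}, 2024. arXiv:2410.17796.
\bibitem{misiakiewicz} T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
\bibitem{cramer} H.~Cram\'er. Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. \emph{Actualit\'es Sci. Indust.} 736:5--23, 1938.
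\bibitem{deo} C.~M. Deo and G.~J. Babu. Probabilities of moderate deviations in a Banach space. \emph{Proc. Amer. Math. Soc.} 83:392--397, 1981.
\bibitem{vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, pages 210--268. Cambridge University Press, 2012.
\end{thebibliography}

\appendix

\section{Glossary}\label{app:glossary}

\begin{center}
\begin{tabular}{llll}
\toprule
Name & Symbol & Definition & Size\\
\midrule
empirical covariance & $S$ & $\frac1N\sum_i\psi(x_i)\psi(x_i)^\top$ & $M\times M$\\
fluctuation matrix & $\Delta$ & $S-I$ & $M\times M$\\
empirical cross moment & $E$ & $\frac1N\sum_i\psi(x_i)\psi_{>M}(x_i)$ & $M\times1$\\
scaled cross moment & $e$ & $\gt E$ & $M\times1$\\
sampling error & $\delta$ & $\max\{\|\Delta\|,\|E\|\}$ & scalar\\
penalty matrix & $D$ & $\diag(\lambda/\lambda_k)$ & $M\times M$\\
regularized inverse & $B$ & $(S+D)^{-1}$ & $M\times M$\\
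\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Formula Derivation}\label{app:formula}

Write $\hat f=\theta^\top\psi$. Setting the gradient of the objective to zero gives
\[
(S+D)\theta=\frac1N\sum_iy_i\psi(x_i)=S\gamma+e+\xi,\qquad \xi=\frac1N\sum_i\eta_i\psi(x_i).
\]
Hence $\gamma-\theta=u-B\xi$, where $u$ solves
\begin{equation}\label{eq:normal}
(S+D)u=D\gamma-e .
\end{equation}
Given the inputs, $\xi$ has mean zero and covariance $\sigma^2S/N$. Orthonormality gives $\|\hat f-f\|_{L^2_\rho}^2=\gt^2+\|\gamma-\theta\|^2$, so
\begin{equation}\label{eq:formulas}
\bias=\gt^2+\|u\|^2,\qquad \vari=\frac{\sigma^2}{N}\Tr(BSB).
\end{equation}

\subsection{Bounds on a Fixed Sample}\label{app:estimates}

\begin{proposition}\label{prop:deterministic}
If $\delta\le\eps\le\frac12$, then (i)--(iv) of Theorem~\ref{thm:main} hold for all $\lambda>0$, and the bias has a limit as $\lambda\to0$.
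\end{proposition}

\begin{proof}
The eigenvalues of $S$ lie in $[1-\eps,1+\eps]$, and $\|e\|\le|\gt|\eps$. In particular $u\to-S^{-1}e$ as $\lambda\to0$, so the limit exists. We bound the two expressions in \eqref{eq:formulas}.

\medskip\noindent(i) Take the inner product of \eqref{eq:normal} with $u$. Since $u_k(\gamma_k-u_k)\le\gamma_k^2/4$,
\[
(1-\eps)\|u\|^2\le u^\top Su=u^\top D(\gamma-u)-u^\top e
\le\frac{\gamma^\top D\gamma}{4}+\frac{1-\eps}{2}\|u\|^2+\frac{\|e\|^2}{2(1-\eps)} .
\]
Here $\gamma^\top D\gamma=\lambda\Hn$, and $(1-\eps)^{-2}\le1+6\eps$ on $[0,\frac12]$ by convexity. Therefore
\[
\|u\|^2\le\frac{\gamma^\top D\gamma}{2(1-\eps)}+\frac{\|e\|^2}{(1-\eps)^2}
\le\lambda\Hn+\gt^2\eps^2(1+6\eps).
\]

\noindent(ii) Multiply \eqref{eq:normal} by $P=(I+D)^{-1}=\diag\big(\frac{\lambda_k}{\lambda_k+\lambda}\big)$ to get $(I+P\Delta)u=(I-P)\gamma-Pe$. Take squared norms. Since $\|P\|\le1$ and $\|(I-P)P\|\le\frac14$,
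\[
(1+\eps)^2\|u\|^2\ge\|(I-P)\gamma\|^2-\tfrac12\|\gamma\|\,\|e\|
\ge\sum_k\frac{\lambda^2\lambda_k}{(\lambda_k+\lambda)^2}\frac{\gamma_k^2}{\lambda_k}-\frac\eps4\big(\|\gamma\|^2+\gt^2\big)
\ge\mu\Hn-\frac\eps4\Ln .
\]
Now use $1-2\eps\le(1+\eps)^{-2}\le1$ and $\|u\|^2\ge0$.

\medskip\noindent(iii) We have $BSB\preceq B(S+D)B=B$, and $\|B\|\le(1-\eps)^{-1}\le1+\eps+2\eps^2$. Take traces.

\medskip\noindent(iv) The trace of $BSB$ is the sum of the $M$ squared singular values of $S^{1/2}B$. Both $S^{1/2}$ and $S^{-1/2}$ have norm at most $(1-\eps)^{-1/2}$, so
\[
\big\|(S^{1/2}B)^{-1}\big\|=\big\|S^{1/2}+DS^{-1/2}\big\|\le\frac{1+\lambda/\lambda_M}{\sqrt{1-\eps}} .
\]
Each squared singular value is thus at least $(1-\eps)\lambda_M^2/(\lambda_M+\lambda)^2$.
\end{proof}

\subsection{Concentration Results}\label{app:concentration}

By $|\psi_j\psi_k|\le\frac12(\psi_j^2+\psi_k^2)$ and convexity, Assumption~\ref{ass} gives
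\begin{equation}\label{eq:product}
\E\exp\big(|\psi_j\psi_k|/G^2\big)\le2\qquad\text{for all } j,k\in\{1,\dots,M\}\cup\{>M\}.
\end{equation}

\begin{lemma}\label{lem:concentration}
If $c>0$ and $\kappa>\sqrt{2cV}$, then $\Prob(\delta>\kappa r)=o(N^{-c})$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Consider pairs $(A,z)$ of a symmetric $M\times M$ matrix and a vector. The norm $\max\{\|A\|,\|z\|\}$ is the maximum of the linear functionals $\ell(A,z)=\pm a^\top Aa$ and $\ell(A,z)=a^\top z$ over unit vectors $a$. Fix $\tau$ with $\sqrt{2cV}<\tau<\kappa$. The open half-spaces $\{\ell>\tau\}$ cover the compact sphere of radius $\kappa$, so finitely many of them do. By homogeneity, $\delta>\kappa r$ forces $\ell(\Delta,E)>\tau r$ for some $\ell$ in this finite family, which does not depend on $N$.

Each $\ell(\Delta,E)$ is the average of $N$ independent copies of a centered variable $Y$ with $\E Y^2\le V$. By \eqref{eq:product} and H\"older's inequality, $\E\exp(tY)$ is finite for $t$ near $0$. Hence $\log\E\exp(tY)\le Vt^2/2+O(t^3)$ as $t\downarrow0$. Markov's inequality with $t=2cr/\tau$ gives
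\[
\Prob\big(\ell(\Delta,E)>\tau r\big)\le\exp\Big(-Nt\tau r+\tfrac12NVt^2+O(Nt^3)\Big)=N^{-2c+2c^2V/\tau^2+o(1)}=o(N^{-c}).
\]
Sum over the finite family.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:concentration} with $c=1$, for large $N$ we have $\delta\le\eps\le\frac12$ with probability at least $1-2/N$. This event does not involve $\lambda$, and Proposition~\ref{prop:deterministic} applies on it.
\end{proof}

The explicit variant uses matrix entries in place of the functionals $\ell$. It can be read instead of Lemma~\ref{lem:concentration}.

\begin{proof}[Proof of Remark~\ref{rem:explicit}]
The condition on $N$ says that $\eps=4MG^2r\le\frac12$. Jensen's inequality gives $G\ge1$, so $r\le\frac12$. For $W=\psi_j\psi_k$ and $|t|\le G^{-2}$, the exponential series and \eqref{eq:product} give
\[
\E\exp(tW)\le1+t\,\E W+t^2G^4\le\exp(t\,\E W+t^2G^4).
\]
By Markov's inequality with $t=\pm2r/G^2$, a given entry of $\Delta$ or $E$ exceeds $4G^2r$ in absolute value with probability at most $2N^{-4}$. There are $M(M+1)\le N^2$ entries, and $\delta$ is at most $M$ times the largest absolute entry. So $\Prob(\delta>\eps)\le2/N^2$, and Proposition~\ref{prop:deterministic} applies.
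\end{proof}

\section{Counterexamples}\label{app:examples}

These examples justify the two corrections and are not used in the proof. All of them satisfy Assumption~\ref{ass}. The constants $C_1,C_2$ are arbitrary but independent of $N$ and $\lambda$.

\begin{example}[The Minimum Is Needed]\label{ex:mu}
Let $\rho$ be uniform on $\{-1,1\}$, and take
\[
M=2,\qquad \psi_1=1,\qquad \psi_2(x)=x,\qquad \lambda_1=3,\qquad \lambda_2=\lambda=1,\qquad f=\psi_1 .
\]
Since $S\to I$ almost surely, \eqref{eq:normal} and \eqref{eq:formulas} give $\bias\to\frac1{16}$. With the printed coefficient in place of $\mu$, the right side of \eqref{b} tends to $\frac14\cdot\frac13=\frac1{12}$. So the printed bound fails with probability tending to one, for any $\kappa$.
\end{example}

\begin{example}[The Factor $2$ Is Optimal]\label{ex:ridgeless}
Let $\rho$ be standard normal, $M=1$, $\psi_1=1$ and $f(x)=\psi_{>M}(x)=x$. Then $S=1$, $V=1$ and $\lim_{\lambda\to0}\bias=1+E^2$, where $\sqrt N E$ is standard normal. Inequality \eqref{e} fails with probability
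\[
\Prob\big(NE^2>\kappa^2(1+6\eps)\log N\big)=N^{-\kappa^2/2+o(1)} .
\]
For every $\kappa<\sqrt2=\sqrt{2V}$, including the printed value $\kappa=1$, this exceeds $2/N$ for all large $N$.
\end{example}

\begin{example}[No Absolute $\kappa$ Suffices]\label{ex:kappa}
We use Cram\'er's theorem \cite{cramer}: if $\bar Y$ is the average of $N$ i.i.d.\ bounded centered variables with a fixed law of variance $v>0$, and $1<x=o(N^{1/6})$, then $\Prob(\bar Y>x\sqrt{v/N})\sim1-\Phi(x)$. Here $\Phi$ is the standard normal distribution function.

Fix $\kappa>0$. Let $\rho$ be uniform on $[0,1]$, let $M=\lambda_1=\sigma=1$, and let $f=\psi_1=p^{-1/2}\mathbf 1_{[0,p]}$. Choose $p$ so small that $V=1/p-1>18\kappa^2$. The probability that $S<\frac12$ is exponentially small in $N$. By Cram\'er's theorem, each of the events
\[
A_+=\{S>1+6\eps\},\qquad A_-=\{\tfrac12\le S<1-6\eps\}
\]
therefore has probability $N^{-18\kappa^2/V+o(1)}$, which exceeds $2/N$ for large $N$.

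Take $\lambda=1$. On $A_+$ we have $\bias=(1+S)^{-2}\le\frac14-\frac32\eps+O(\eps^2)$. The right side of \eqref{b} is $\frac14-\frac54\eps-C_1\eps^2$, so \eqref{b} fails for large $N$.

Now take $\lambda=1/N$, which is allowed because the sample size requirement in \cite{cheng} does not depend on $\lambda$. On both events,
\[
N\cdot\vari=\frac{S}{(S+\lambda)^2}=\frac1S+O(1/N).
\]
On $A_-$ this is at least $1+6\eps-O(1/N)$, which violates \eqref{c} for large $N$. On $A_+$ it is at most $1-6\eps+O(\eps^2)$, which violates \eqref{d} for large $N$.
\end{example}

\end{document}
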